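# Probabilistic index models for hierarchical survival outcomes at the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic index models relate a prioritized comparison of two event histories to covariates at a restriction time $L$. Existing theory requires a positive fraction of individuals to be followed through $L$. With staggered entry this fraction vanishes at the end of follow-up, and we ask what can be estimated there. Complete history, resolved comparison and conditional tie weighting are in general inconsistent, even with known nuisance functions. Under steady recruitment, retreating to an earlier restriction time generally gives at best the rate $n^{-1/3}$, and the known ordering of their pairwise variances can be exactly reversed for the estimators. We study a fourth scheme, which weights each change in the running comparison at the time it occurs. It needs no joint event model and no tuning. With known censoring probabilities, it attains the minimax rate for every covariate-dependent censoring distribution. Under steady recruitment this rate is $(\log n/n)^{1/2}$, the estimator attains the exact local minimax bound, and sandwich intervals are valid. The asymptotic guarantees persist with stratified Kaplan–Meier weights.

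**Keywords:** Composite endpoints, conditional tie weighting, minimax efficiency, positivity, staggered entry, win statistics

## 1 Introduction

Many trials follow patients for death and for nonfatal events of lesser importance. Pairwise methods respect this ranking by consulting a nonfatal event only if survival does not separate two patients (Buyse, 2010; Pocock et al., 2012). The result depends on the window over which the comparison is made (Oakes, 2016), so an estimand requires a restriction time $L$ (Mao, 2024). The probabilistic index model (PIM) of Thas et al. (2012) uses the comparison as a regression response.

Censoring is usually handled by inverse probability weighting (Dong et al., 2020). Fang et al. (2026) developed three weighted equations for the PIM: complete history weighting (CHW), resolved comparison weighting (RCW) and conditional tie weighting (CTW). The last, introduced for two samples by Fang and Li (2026a), uses a joint event model to recover nonfatal comparisons between censored individuals. Fang et al. proved that the variance of one pair's contribution decreases from CHW to RCW to CTW, and left open whether the estimators inherit this order. Locally efficient augmented estimators were given by Fang and Li (2026b) and, for a time-integrated estimand, by Huang et al. (2026). These results assume positivity, meaning that the probability of remaining uncensored through $L$ is bounded away from zero.

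Positivity fails at the end of a trial with staggered entry, and the choice of weights matters most near that point. In the HF-ACTION analysis of Fang et al., CTW lowered the estimated variance of the treatment coefficient, relative to RCW, by 2% at one year and by 56% at 3.86 years. We ask where this trend leads. Can the PIM be estimated over the whole of follow-up, how accurately, and is a joint model needed? For a single survival time, estimation up to the last observation was studied by Gill (1983), Chen and Lo (1997) and Tian et al. (2020). Slow rates caused by unbounded weights are familiar from Khan and Tamer (2010). That work does not cover hierarchical comparisons, in which a late death can overturn an early win.

In this paper, we first derive the limits of CHW, RCW and CTW near the end of follow-up. They show that the pairwise ordering need not carry over to the estimators. We then find the minimax rate for an arbitrary censoring distribution and the exact efficiency bound under steady recruitment. One estimator attains both by weighting the increments of the comparison. That device comes from the partitioned estimators of censored costs (Bang and Tsiatis, 2000; Lin, 2000). It can also be viewed as an augmentation in the sense of Robins and Rotnitzky (1992), with the current comparison used to predict the final one. Our contribution is its use for the restricted PIM and the optimality theory without positivity.

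## 2 The probabilistic index up to the end of follow-up

Let $(X_i,Y_i,C_i)$, $i=1,\dots,n$, be independent copies of the covariates, event history and censoring time. The history $Y_i=(T_{0i},\dots,T_{Qi})$, with $Q\ge1$, lists the death time $T_{0i}=D_i$ and the nonfatal times in order of priority. A nonfatal time is infinite if the event does not precede death. We observe $X_i$ and the history through $D_i\wedge C_i$. Follow-up ends by a fixed time $\tau$, so $C_i\le\tau$.

Put $t^{(q)}_{ij}=T_{qi}\wedge T_{qj}$. If $q$ is the smallest index with $t^{(q)}_{ij}\le t$, let $H_{ij}(t)=I(T_{qi}>T_{qj})$. If there is no such index, the pair is a genuine tie at $t$ and $H_{ij}(t)=1/2$. With continuous event times, $H_{ij}(L)$ is the response of Fang et al. We call $t\mapsto H_{ij}(t)$ the *running comparison*. It can jump only at the $Q+1$ times $t^{(q)}_{ij}$, and it is constant after the first death.

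Let $Z_{ij}=X^Y_i-X^Y_j$, where $X_i^Y\in\mathbb R^p$ is a subvector of $X_i$. Write $\mu_{ij}(\beta)=g^{-1}(\beta^\top Z_{ij})$ and $K_{ij}(\beta)=Z_{ij}k(\beta^\top Z_{ij})$. We take $k=1$ for the logit link and for the identity link $g(u)=2u-1$, and $k=\Phi'/\{\Phi(1-\Phi)\}$ for the probit link. Up to a constant, these are the choices of Fang et al. The target $\beta^0_L$ is the root of
$$\Psi_L(\beta)=E[K_{12}(\beta)\{H_{12}(L)-\mu_{12}(\beta)\}]$$
in a compact cube $\mathcal B$ centered at zero. The PIM need not be correctly specified.

## 3 Four censoring weighted estimation schemes

Let $S_C(t\mid x)=P(C\ge t\mid X=x)$, and define
$$w_i(t)=1/S_C(t\mid X_i)\in[1,\infty],\qquad W_i(t)=I(C_i\ge t)w_i(t),\qquad W_{ij}(t)=W_i(t)W_j(t),$$
with $0\cdot\infty=0$. For each scheme $\star$, let $\Psi^\star_n$ be the average of the contributions $U^\star_{ij}$ over pairs $i<j$. Let $\hat\beta^\star_L$ minimize $|\Psi^\star_n|$ over $\mathcal B$.

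### 3.1 Complete history, resolved comparison and conditional tie weighting

Let $J_i$ indicate that individual $i$ has no event through $L$. Let $\omega^{(q)}_i$ be the probability, given the record observed through $L$, that $T_{0i},\dots,T_{q-1,i}$ all exceed $L$. The three contributions of Fang et al. are
$$\begin{aligned}
U^{\rm CHW}_{ij}&=K_{ij}W_i(D_i\wedge L)W_j(D_j\wedge L)\{H_{ij}(L)-\mu_{ij}\},\\
U^{\rm RCW}_{ij}&=K_{ij}W_{ij}(t^{(0)}_{ij}\wedge L)\{H_{ij}(L)-\mu_{ij}\},\\
U^{\rm CTW}_{ij}&=K_{ij}\Big[\sum_{q=0}^Q I(t^{(q)}_{ij}\le L)W_{ij}(t^{(q)}_{ij})\,\omega^{(q)}_i\omega^{(q)}_j\{I(T_{qi}>T_{qj})-\mu_{ij}\}+J_iJ_jW_{ij}(L)(\tfrac12-\mu_{ij})\Big],
\end{aligned}$$
where $\omega^{(0)}_i=1$. Each contains a weight evaluated at $L$ itself. CHW uses one when either individual survives, RCW when both survive, and CTW when the pair is a genuine tie. For the pair $(1,2)$ and $L=\tau$, denote these three events by $\mathcal E^{\rm CHW}$, $\mathcal E^{\rm RCW}$ and $\mathcal E^{\rm CTW}$.

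### 3.2 Incremental comparison weighting

Incremental comparison weighting (ICW) weights each jump of the running comparison by the inverse probability of observing it:
$$H^{\rm ICW}_{ij}(L)=\frac12+\int_{(0,L]}W_{ij}(t)\,dH_{ij}(t),\qquad U^{\rm ICW}_{ij}=K_{ij}\{H^{\rm ICW}_{ij}(L)-\mu_{ij}\}.\tag{1}$$
The integral has at most $Q+1$ terms, all computed from the pair's common follow-up. For example, suppose that $j$ is hospitalized at $s$ and $i$ dies at $t>s$. The response is $1/2+W_{ij}(s)/2-W_{ij}(t)$. The win is credited at once, and it is withdrawn if the death is observed.

If $S_C(t\mid x)>0$ for $t<L$, each weight has conditional mean one. Then $H^{\rm ICW}_{ij}(L)$ has mean $H_{ij}(L)$ given the covariates and full histories, even if $S_C(L\mid x)=0$. The response can fall outside $[0,1]$, and some such feature is unavoidable.

**Proposition 1.** *Suppose that $S_C(L\mid x)=0$ for all $x$. There are no functions $R_{ij}\ge0$ and $\tilde H_{ij}\in[0,1]$ of the two observed records such that*
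$$E\{R_{ij}(\tilde H_{ij}-\mu)\mid X_i,X_j,Y_i,Y_j\}=H_{ij}(L)-\mu$$
*for every $\mu$ and every pair of histories with no shared event time and no event at $L$.*

## 4 Asymptotic theory and minimax efficiency

The regularity conditions are listed in Appendix A1. Conditions C.1 and C.2 require conditionally independent censoring and bounded event densities, and place no restriction on $S_C$. Condition C.3, which we call *steady recruitment*, requires
$$S_C(t\mid x)/(\tau-t)\longrightarrow a(x)\quad\text{as }t\uparrow\tau.\tag{2}$$
It holds, for example, under uniform entry combined with independent dropout at a bounded covariate-dependent hazard. Under C.3 we consider restriction times $L_n=\tau-\delta_n$ with $0\le\delta_n\to0$.

Let $A=-\dot\Psi_\tau(\beta^0_\tau)$, and let $U_{12}=K_{12}\{H_{12}(\tau)-\mu_{12}\}$ be evaluated at $\beta^0_\tau$. For the three existing schemes, define
$$\chi^\star=I(D_1>\tau)\,E\{I(\mathcal E^\star)U_{12}\mid X_1,Y_1\},\qquad\Omega^\star=4E\{(\chi^\star)^{\otimes2}/a(X_1)\}.$$

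**Theorem 1.** *Assume C.1–C.3. Let $\star\in\{\mathrm{CHW},\mathrm{RCW},\mathrm{CTW}\}$, computed with the true censoring and tie probabilities.*

*(a) If $n\delta_n$ is bounded and $E\{I(\mathcal E^\star)U_{12}\}\ne0$, no sequence of roots of $\Psi^\star_n$ is consistent for $\beta^0_\tau$. This includes $L_n=\tau$.*

*(b) If $n\delta_n\to\infty$, then*
$$\sqrt{n\delta_n}\,(\hat\beta^\star_{L_n}-\beta^0_{L_n})\overset d\longrightarrow N(0,A^{-1}\Omega^\star A^{-1}).$$

*(c) For fixed $L$ near $\tau$, let $V^\star_L$ be the asymptotic covariance of $\sqrt n(\hat\beta^\star_L-\beta^0_L)$. Then $(\tau-L)V^\star_L\to A^{-1}\Omega^\star A^{-1}$ as $L\uparrow\tau$.*

The failure in (a) is a change of estimand. In a two-arm logit model at $L=\tau$, the population RCW equation is solved by the log win ratio for death alone, and the CTW equation by the hierarchical log win ratio. The intended target is the log win odds.

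For CTW, put $v=\beta_\tau^{0\top}Z_{12}$. Then
$$\beta_\tau^{0\top}E\chi^{\rm CTW}=\beta_\tau^{0\top}E\{I(\mathcal E^{\rm CTW})U_{12}\}=E[J_1J_2\,v\,k(v)\{\tfrac12-g^{-1}(v)\}].$$
This is negative whenever $\beta^0_\tau\ne0$ and event-free survival has positive probability given $X$. In that case (a) applies and $\Omega^{\rm CTW}\ne0$, so the weight on genuine ties alone causes the failure. If $\beta^0_\tau=0$, then $\Omega^{\rm CTW}=0$.

One could instead estimate $\beta^0_\tau$ by $\hat\beta^\star_{L_n}$. Suppose that the expectation in (a) and $\Omega^\star$ are nonzero, and that $|\beta^0_\tau-\beta^0_L|$ is of order $\tau-L$. The bias $\delta_n$ and standard deviation $(n\delta_n)^{-1/2}$ then balance at $n^{-1/3}$. For CHW and RCW, fitting, truncating or stabilizing the censoring weights cannot improve the worst-case rate.

**Proposition 2.** *Assume C.1 and (2), and let $\mathcal P$ be the class in C.2. Fix any $L_n\le\tau$. Let $\tilde\beta$ be any function of the covariates, the death and censoring records, and the nonfatal histories on $[0,L_n]$ of individuals with $C_i\ge L_n$. Then $\sup_{P\in\mathcal P}P(|\tilde\beta-\beta^0_\tau|\ge cn^{-1/3})\ge1/4$, where $c>0$ does not depend on $n$, $L_n$ or $\tilde\beta$.*

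We now allow an arbitrary censoring distribution. Let $\rho_n$ be the solution in $(0,L]$ of
$$\rho_n=E\int_0^L\min\Big\{1,\frac1{n\rho_nS_C(t\mid X)}\Big\}\,dt.\tag{3}$$
It exists and is unique because the right side is continuous and nonincreasing in $\rho_n$, and tends to $L$ at zero.

**Theorem 2.** *Assume C.1 and fix $L\in(0,\tau]$. There are constants $c_1,c_2>0$ such that, for every $n\ge2$ and every known $S_C$,*
$$c_1\rho_n\le\inf_{\tilde\beta}\sup_{P\in\mathcal P}E_P|\tilde\beta-\beta^0_L|\le\sup_{P\in\mathcal P}E_P|\hat\beta^{\rm ICW}_L-\beta^0_L|\le c_2\rho_n.$$
*Under C.2 and C.5, ICW with stratified Kaplan–Meier weights has error $O_p(\rho_n)$.*

If $L=\tau$ and $S_C(t\mid x)\asymp(\tau-t)^\alpha$, then (3) gives
$$\rho_n\asymp\begin{cases}n^{-1/2},&\alpha<1,\\(\log n/n)^{1/2},&\alpha=1,\\n^{-1/(1+\alpha)},&\alpha>1.\end{cases}$$
The same untruncated estimator attains all three rates. Assuming any fixed number of bounded derivatives for the event densities does not remove the logarithm (Remark 1).

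Under steady recruitment the constant can also be found. Define the expected score of individual 1 against a random opponent,
$$\phi(t)=E[K_{12}(\beta^0_\tau)\{H_{12}(t)-\tfrac12\}\mid X_1,Y_1].$$
Let $\lambda_q(t)$ be that individual's intensity for event $q$. Let $\Delta_q(t)$ be the jump that $\phi$ would make if event $q$ occurred at $t$. Put
$$\Sigma=\lim_{t\uparrow\tau}E\Big\{\frac1{a(X_1)}\sum_{q=0}^Q\lambda_q(t)\Delta_q(t)^{\otimes2}\Big\},\qquad V=4A^{-1}\Sigma A^{-1},\qquad\ell_n=\log\min(\delta_n^{-1},\sqrt n).\tag{4}$$
The usual sandwich estimator is $\hat V_n=4n^{-2}\hat A^{-1}(\sum_i\hat\xi_i^{\otimes2})\hat A^{-1}$. Here $\hat A=-\dot\Psi^{\rm ICW}_n$ and $\hat\xi_i=(n-1)^{-1}\sum_{j\ne i}U^{\rm ICW}_{ij}$, both evaluated at the estimate.

Let $\mathcal N_\eta$ consist of the conditional event laws $P'$ with $|dP'/dP-1|\le\eta$. For a bounded, continuous, symmetric loss $\mathcal L\ge0$ with convex sublevel sets, define the local risk
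$$\mathcal R_\eta(\tilde\beta_n)=\sup_{P'\in\mathcal N_\eta}E_{P'}\mathcal L\big[\sqrt{n/\ell_n}\,\{\tilde\beta_n-\beta^0_{L_n}(P')\}\big].$$

**Theorem 3.** *Assume C.1–C.4 and let $0\le\delta_n\to0$ at any rate. Compute ICW with the true weights or, under C.5, with stratified Kaplan–Meier weights. Then*
$$\sqrt{n/\ell_n}\,(\hat\beta^{\rm ICW}_{L_n}-\beta^0_{L_n})\overset d\longrightarrow N(0,V),\qquad(n/\ell_n)\hat V_n\overset p\longrightarrow V.$$
*For every sequence of estimators $\tilde\beta_n$, including those that use the true $S_C$,*
$$\lim_{\eta\downarrow0}\liminf_n\mathcal R_\eta(\tilde\beta_n)\ \ge\ E\mathcal L\{N(0,V)\}=\lim_{\eta\downarrow0}\limsup_n\mathcal R_\eta(\hat\beta^{\rm ICW}_{L_n}).$$

Wald intervals therefore remain valid up to and including $L=\tau$, without estimating $a$ or $\ell_n$. At $L=\tau$ the limiting covariance is $2A^{-1}\Sigma A^{-1}(\log n)/n$. The cap $\sqrt n$ in (4) arises because the last observed event is about $n^{-1/2}$ from $\tau$.

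When $n\delta_n\to\infty$, the efficiency of an existing scheme relative to ICW is of order $\delta_n\ell_n\to0$ for every contrast with positive limiting variance in Theorem 1(b). The lower bound also covers augmented estimators. Thus no outcome model can improve on ICW in local minimax risk near the end of follow-up.

## 5 Analytic illustrations

### 5.1 Reversal of the pairwise ordering

Consider a two-arm trial with $r$ controls per treated patient and a common censoring distribution satisfying (2). Treated patients have no event by $\tau$. A control dies, survives with a nonfatal event, or remains event-free with probabilities $1/2$, $1/4$ and $1/4$. The probabilistic index is $7/8$. The residual of a treated–control pair is $1/8$ if the control has an event and $-3/8$ otherwise.

Apart from a common factor and the allocation probability of the opposite arm, $\chi^\star$ is as follows.

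| | CHW | RCW | CTW |
|---|---|---|---|
| Value for a treated patient | $0$ | $-2/32$ | $-3/32$ |
| Mean square among controls | $40/32^2$ | $40/32^2$ | $36/32^2$ |

The two arms enter $\Omega^\star$ with weights in the ratio $r:1$, so
$$\Omega^{\rm CHW}:\Omega^{\rm RCW}:\Omega^{\rm CTW}=40:(40+4r):(36+9r).$$
Equal allocation gives $40:44:45$. By Theorem 1(c), $V^{\rm CHW}_L<V^{\rm RCW}_L<V^{\rm CTW}_L$ for every fixed $L<\tau$ close enough to $\tau$. Positivity holds at such an $L$, and the nuisance functions are known, as in Theorem 2 of Fang et al. The estimators therefore have the opposite order to their pair contributions. The loss relative to CHW is unbounded as $r$ increases.

### 5.2 Size of the gain at fixed restriction times

Suppose that $X$, $Y$ and $C$ are independent, $Q=1$, and the weights are known. Everyone has the nonfatal event before time 1. Death is independent of its timing and has survival function $S$. Neither death nor censoring occurs before time 1. Write $G=S_C$. Appendix A6 shows that the asymptotic variances, relative to an uncensored trial, are
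$$\text{RCW: }1+\int_1^LS(t)^3\,d\frac1{G(t)},\qquad\text{ICW: }1+2\int_1^LS(t)\{S(t)^2-S(L)^2\}\,d\frac1{G(t)}.\tag{5}$$
With $C$ uniform on $(1,4)$ and $S(t)=1-0.05(t-1)$ on $[1,4]$, these take the following values.

| $L$ | $G(L)$ | RCW | ICW |
|---|---|---|---|
| 3.0 | 1/3 | 2.63 | 1.23 |
| 3.5 | 1/6 | 4.70 | 1.49 |
| 3.9 | 1/30 | 19.97 | 2.16 |

## 6 Discussion

Under steady recruitment, the PIM can be estimated over the whole of follow-up at a logarithmic cost in variance. The existing schemes pay a polynomial cost because they rely on the few individuals followed through $L$ for residuals that were almost settled much earlier. ICW relies on those individuals only for the changes that occur late.

Several limits should be kept in view. At a fixed $L$ with positivity, ICW is root-$n$ consistent, but we do not claim that it is efficient or that it dominates the other schemes. Theorem 1 and the reversal example concern known nuisance functions. Our results for estimated ICW weights cover stratified Kaplan–Meier estimation, and a fitted Cox censoring model would need a separate analysis. When $S_C$ vanishes faster than linearly, we obtain the optimal rate but no limiting distribution. Finite-sample coverage has not been examined by simulation, and convergence on a logarithmic scale may be slow.

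---

# Appendix

Section A1 states the conditions and Section A2 gives four lemmas. Section A3 treats the existing schemes, Section A4 the minimax rate, and Section A5 the efficiency bound. Section A6 derives (5).

## A1 Regularity conditions

**Condition C.1 (Sampling).** The censoring time $C\le\tau$ is independent of $Y$ given $X$. The vector $X^Y$ is bounded and has nonsingular covariance.

**Condition C.2 (Event law).** Given $X$, each $T_q$ has a subdensity on $[0,\tau]$ bounded by a fixed $\bar f$. For each $L\le\tau$, $\Psi_L$ has a root in $\mathcal B$. The class of such conditional laws is $\mathcal P$.

**Condition C.3 (Steady recruitment).** The limit (2) holds uniformly in $x$, with $a$ bounded away from zero and infinity. Every reference to (2) includes these requirements. The root $\beta^0_\tau$ is interior to $\mathcal B$.

**Condition C.4 (Late intensities).** On some interval $[t_0,\tau]$, the processes $N_q(t)=I(T_q\le t)$ have no common jumps. They have bounded intensities $\lambda_q$ there, in the filtration generated by $X$ and the event history. The limit $\Sigma$ in (4) exists and is positive definite.

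**Condition C.5 (Kaplan–Meier weights).** The function $S_C(t\mid x)$ is continuous on $[0,\tau]$ and depends on $x$ through finitely many strata. In each stratum $P(D>\tau)>0$, and $S_C$ is estimated by the left-continuous Kaplan–Meier estimator.

We write $\mathcal G_i=(X_i,Y_i,C_i)$ and drop the subscript for a generic individual. The symbol $\lesssim$ denotes inequality up to a constant, and $c$ is a positive constant. In the finite-sample bounds of Theorem 2, constants depend on neither $n$ nor $S_C$. Under (2), $w(t)\asymp(\tau-t)^{-1}$ on $[0,\tau)$.

For each link and each $y\in[0,1]$, the function $k(v)\{y-g^{-1}(v)\}$ has a strictly negative derivative. For the probit link this holds because the function is the derivative of $y\log\Phi(v)+(1-y)\log\Phi(-v)$. Hence, uniformly in $L$ and the event law,
$$cI\preceq-\dot\Psi_L(\beta)\preceq c^{-1}I\quad\text{on }\mathcal B.\tag{A.1}$$
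Roots are therefore unique, and $|\Psi_L(\beta)|\asymp|\beta-\beta^0_L|$. A root exists near any interior point at which $|\Psi_L|$ is small enough. By C.2, $|\Psi_L-\Psi_{L'}|\lesssim|L-L'|$, so $\beta^0_L$ is Lipschitz in $L$. Since $|\Psi^\star_n(\hat\beta^\star_L)|\le|\Psi^\star_n(\beta^0_L)|$, we also have
$$|\hat\beta^\star_L-\beta^0_L|\lesssim\sup_{\mathcal B}|\Psi^\star_n-\Psi_L|.\tag{A.2}$$

## A2 Moment bounds and fitted weights

For a pair function $B_{12}\ge0$, put $\sigma_1^2(B)=E\{E(B_{12}\mid\mathcal G_1)^2\}$ and $\sigma_2^2(B)=EB_{12}^2$.

**Lemma 1.** *Let $v_i(t)=v(t,X_i)$ satisfy $0\le v_i\le w_i$ and vanish after $\tau$. Put $W^v_i(t)=I(C_i\ge t)v_i(t)$ and $B^v_{12}=\sum_qW^v_1(t^{(q)}_{12})W^v_2(t^{(q)}_{12})$. Then*
$$EB^v_{12}\le Q+1,\qquad\sigma_1^2(B^v)\lesssim\int_0^\tau Ev_1(t)\,dt,\qquad\sigma_2^2(B^v)\lesssim\int_0^\tau\{Ev_1(t)\}^2dt.$$

*Proof.* Given the covariates and histories, $W^v_1$ and $W^v_2$ are independent. At time $t$, $W^v_i$ has mean at most one and second moment at most $v_i(t)$. This gives the first bound. Integrating out $C_2$ and applying Jensen's inequality gives $\sigma_1^2\le(Q+1)\sum_qEv_1(t^{(q)}_{12})$. Similarly, $\sigma_2^2\le(Q+1)\sum_qE\{v_1(t^{(q)}_{12})v_2(t^{(q)}_{12})\}$. Given $(X_1,X_2)$, each $t^{(q)}_{12}$ has subdensity at most $2\bar f$. ∎

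**Lemma 2.** *Let $F_{12}(\beta)$ be a smooth symmetric kernel whose derivatives of orders $0,\dots,p$ are bounded by $B_{12}$. Its pair average $F_n$ satisfies*
$$E\sup_{\mathcal B}|F_n-EF_n|\lesssim\sigma_1(B)/\sqrt n+\sigma_2(B)/n.$$
*At any fixed $\beta$, $F_n$ differs from its Hoeffding projection by $O_p\{\sigma_2(B)/n\}$.*

*Proof.* In the Hoeffding decomposition of $F_n$ or one of these derivatives, the linear part has variance $\lesssim\sigma_1^2/n$ and the degenerate part has variance $\lesssim\sigma_2^2/n^2$. Now use $\sup_{\mathcal B}|f|\lesssim\sum_{I\subset\{1,\dots,p\}}\int_{\mathcal B}|\partial_If|$, which follows by iterating the one-dimensional inequality. ∎

**Lemma 3.** *Assume C.1–C.3 and write $\beta_n=\beta^0_{L_n}$. Suppose that $\Psi^\star_n-\Psi_{L_n}$ and its derivative tend to zero uniformly in probability. Then*
$$\hat\beta^\star_{L_n}-\beta_n=\{A+o_p(1)\}^{-1}\Psi^\star_n(\beta_n).$$

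*Proof.* By (A.1), with probability tending to one $(\beta-\beta_n)^\top\Psi^\star_n(\beta)<0$ on a small sphere around $\beta_n$. Brouwer's theorem gives a root inside it, so the minimizer is a root. It is consistent by (A.2), and Taylor's formula applies. ∎

**Lemma 4.** *Assume C.5 and consider one stratum, with censoring survival function $G$ and estimator $\hat G$. Then $G/\hat G=O_p(1)$ uniformly over times with a nonempty risk set. If $nG(u_n)\to\infty$ and $\gamma_n\ge0$ is continuous and nonincreasing, then*
$$\sup_{t\le u_n}\gamma_n(t)\Big|\frac{G(t)}{\hat G(t)}-1\Big|=O_p\Big[\Big\{\frac1n\int_0^{u_n}\gamma_n^2\,d(1/G)\Big\}^{1/2}\Big].$$

*Proof.* Let $R(t)$ be the number at risk, so that $ER(t)\asymp nG(t)$. We use three facts from Gill (1983, Section 2).

1. The right-continuous version of $\zeta=\hat G/G-1$, stopped at the last observation, is a local martingale with $d\langle\zeta\rangle=(\hat G/G)^2R^{-1}I(R>0)(-dG/G)$.
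2. The ratios $\hat G/G$ and $ER/R$ are $O_p(1)$ uniformly on $\{R>0\}$, with distribution-free bounds.
3. The inequality $\sup\gamma_n|\zeta|\le2\sup|\int\gamma_n\,d\zeta|$ holds pathwise.

The first assertion follows from $\hat G\ge R/n$. Next, $P\{R(u_n)>0\}\to1$ and $d\langle\zeta\rangle\le O_p(n^{-1})\,d(1/G)$. Lenglart's inequality gives the stated bound for $\gamma_n|\zeta|$. Taking $\gamma_n=1$ shows that $\sup_{t\le u_n}|\zeta|=o_p(1)$, so the ratio may be inverted. ∎

## A3 Properties of the existing schemes

*Proof of Proposition 1.* The identity requires $R_{ij}$ to have conditional mean one and $R_{ij}\tilde H_{ij}$ to have conditional mean $H_{ij}(L)$. Start from two event-free histories and fix $s<L$. If $j$ instead dies at $s$, then $H_{ij}(L)=1$, so $R_{ij}(1-\tilde H_{ij})=0$ almost surely. If $i$ instead dies at $s$, then $R_{ij}\tilde H_{ij}=0$ almost surely. On $\{C_i\vee C_j<s\}$ all three pairs of histories produce the same records, so $R_{ij}=0$ there. Letting $s\uparrow L$ gives $R_{ij}=0$ almost surely for the event-free pair, a contradiction. ∎

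*Proof of Theorem 1(a).* Delete from $U^\star_{12}$ every term with a weight evaluated at $L_n$. The remaining kernel has mean $E[K_{12}\{H_{12}(L_n)-\mu_{12}\}]$ restricted to pairs that need no such weight. For CHW and RCW this follows by integrating out the censoring times. For CTW, first replace $\omega_1^{(q)}\omega_2^{(q)}$ by the indicator whose conditional probability it is, as in Appendix A3.2 of Fang et al. These steps use only $S_C>0$ before $\tau$. At $\beta^0_\tau$, the mean converges to $-E\{I(\mathcal E^\star)U_{12}\}\ne0$.

The remaining kernel and its derivative are bounded by a multiple of $B^v_{12}+W_1(D_1)W_2(D_2)$, with $v=w$ on $[0,\tau]$. This envelope is integrable and does not depend on $n$. Truncating it shows that the pair average at $\beta^0_\tau$ converges in probability to the nonzero limit. The derivative of the average is uniformly $O_p(1)$.

Because $n\delta_n$ is bounded, the probability that all $C_i<L_n$ is bounded away from zero. On that event the deleted terms vanish. A consistent sequence of roots is therefore impossible. ∎

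*Proof of Theorem 1(b) and (c).* Put $\delta=\tau-L>0$. Positivity holds at $L$, so $EU^\star_{12}=\Psi_L$. Each kernel and its derivatives are bounded by a multiple of a sum of at most $Q+2$ products $W_1(s)W_2(s')$, where $s,s'\le L$ are functions of the histories. This envelope has $\sigma_1^2\lesssim\delta^{-1}$ and $\sigma_2^2\lesssim\delta^{-2}$. Lemmas 2 and 3 apply, and
$$\Psi^\star_n(\beta_n)=\frac2n\sum_i\xi^\star_i+O_p\{(n\delta_n)^{-1}\},\qquad\xi^\star_1=E\{U^\star_{12}(\beta_n)\mid\mathcal G_1\}.$$

Let $\chi^\star_L$ be $\chi^\star$ with $L$ in place of $\tau$, and take $v=wI(t\le L)$. Separating the terms that contain $W_1(L)$ gives
$$\xi^\star_1=W_1(L)\chi^\star_L+e_1,\qquad|e_1|\lesssim E(B^v_{12}\mid\mathcal G_1)+W^v_1(D_1).$$
For CTW this uses $\omega^{(q)}\le1$. Lemma 1 and C.2 give $E|e_1|^2=O\{\log(1/\delta)\}$. By dominated convergence,
$$\delta E\{W_1(L)\chi^\star_L\}^{\otimes2}=E\{\delta w_1(L)(\chi^\star_L)^{\otimes2}\}\longrightarrow\Omega^\star/4.$$
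Thus $4\delta\operatorname{Var}(\xi^\star_1)\to\Omega^\star$, which proves (c). The summands $W_i(L_n)\chi^\star_{L_n}$ are bounded by $O(1/\delta_n)=o(\sqrt{n/\delta_n})$, and the centered $e_i$ are negligible. Lindeberg's theorem proves (b). ∎

## A4 The minimax rate

Write $\rho=\rho_n$. Equation (3) and $w\ge1$ imply
$$E\int_0^LI(w>n\rho)\,dt\le\rho,\qquad E\int_0^LwI(w\le n\rho)\,dt\le n\rho^2,\qquad n^{-1/2}\lesssim\rho\le L.\tag{A.3}$$

### A4.1 Upper bounds in Theorem 2

Take $v=wI(w\le n\rho,\ t\le L)$, and let $H^v_{12}$ be the response (1) computed with $W^v$. It omits the jumps at which $w_1\vee w_2>n\rho$. By C.2 and (A.3), the expected number of these jumps is $\lesssim\rho$. Each weight has conditional mean at most one, so
$$E|H^{\rm ICW}_{12}(L)-H^v_{12}|+E\big|E(H^v_{12}\mid X_1,X_2,Y_1,Y_2)-H_{12}(L)\big|\lesssim\rho.$$
The kernel $K_{12}(H^v_{12}-\mu_{12})$ and its derivatives are bounded by a multiple of $1+B^v_{12}$. Lemma 1 and (A.3) give $\sigma_1^2\lesssim n\rho^2$ and $\sigma_2^2\lesssim1+n^2\rho^3\lesssim n^2\rho^2$ for this envelope. Lemma 2 now yields $E\sup_{\mathcal B}|\Psi^{\rm ICW}_n-\Psi_L|\lesssim\rho$, and (A.2) completes the proof for known weights.

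For Kaplan–Meier weights we may assume $\rho_n\to0$, since $\rho_n$ is nonincreasing and $\mathcal B$ is bounded. By Lemma 4, fitted weights exceed true weights by at most a common factor $O_p(1)$. Jumps with $w_1\vee w_2>n\rho$ therefore still contribute $O_p(\rho)$.

In each stratum, let $u_n$ be the largest $t\le L$ with $1/G(t)\le n\rho$. Then $nG(u_n)\ge1/\rho\to\infty$, and
$$\int_0^{u_n}(u_n-t)\,d(1/G)\le\int_0^{u_n}dt/G\lesssim n\rho^2.$$
Lemma 4 with $\gamma_n=(u_n-t)^{1/2}$ bounds the relative error of the weight by $O_p(\rho)(u_n-t)^{-1/2}$, uniformly in $t<u_n$. The function $(u_n-t)^{-1/2}$ has a bounded integral, and the jump times have bounded subdensities. Fitting the weights at the remaining jumps therefore changes $\Psi^{\rm ICW}_n$ uniformly by $O_p(\rho)$. ∎

### A4.2 Lower bounds

We use Le Cam's two-point argument. If the $\chi^2$ divergence between two laws of one record is at most a small multiple of $1/n$, the sample laws are within total variation $1/2$. Under one of them, any estimator then errs by at least half the distance between the targets with probability at least $1/4$.

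*Proof of the lower bound in Theorem 2.* Consider laws without nonfatal events. Let $\bar x$ be the first coordinate of $x^Y-EX^Y$, and put $f_0=\min(\bar f,1/\tau)/4$. Under $P_\kappa$, death has density $f_0(1+\kappa\bar x)$ on $[0,\tau]$ and survival function $S_\kappa$. Let $\beta_\kappa$ be its root at $L$. Then $\beta_0=0$, and $\beta_\kappa=O(\kappa)$ by (A.1).

Add $\theta h(t,x)$ to this density, where $h$ is bounded and supported on $[0,L]$, and adjust the mass after $\tau$. For small $\kappa$ and $\theta$, these laws belong to $\mathcal P$. Their densities and survival functions are bounded below on $[0,\tau]$. Since $\Psi_L$ is a symmetric bilinear function of the two individuals' laws, $\Psi_L(\beta_\kappa)$ changes by
$$2\theta E\int h(t,X)\,d_\kappa(t,X)\,dt+O\Big\{\theta^2\Big(E\int|h|\,dt\Big)^2\Big\}.\tag{A.4}$$
Here the effect of replacing survival by death at $t$ is
$$d_\kappa(t,x)=-E\big[K_{12}(\beta_\kappa)\{S_\kappa(t\mid X_2)-\tfrac12S_\kappa(L\mid X_2)\}\mid X_1=x\big].$$
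Even if $C$ is always revealed, the divergence for one record satisfies
$$\chi^2\lesssim\theta^2E\Big\{\int_0^Ch^2dt+\Big(\int_0^Ch\,dt\Big)^2\Big\}\lesssim\theta^2E\int h^2/w\,dt.\tag{A.5}$$

The function $d_0$ vanishes at $x^Y=EX^Y$, where censoring might be heaviest. We therefore use two base laws. Because $k$ is even, $K_{12}(\beta_\kappa)=k(0)Z_{12}+O(\kappa^2)$. The first coordinates satisfy
$$d_{\kappa,1}(t,x)-d_{0,1}(t,x)=-\kappa k(0)f_0(t-L/2)E\bar X^2+O(\kappa^2).$$
For a small fixed $\kappa_0$, it follows that $|d_{0,1}|+|d_{\kappa_0,1}|\ge c$ for all $x$ and all $t\in[3L/4,L]$.

Put $h_0=\min\{1,w/(n\rho)\}I(3L/4\le t\le L)$. Since $w$ is nondecreasing in $t$, (3) gives $\rho/4\le E\int h_0\,dt\le\rho$. Hence $E\int h_0|d_{\kappa,1}|\,dt\ge c\rho$ for one $\kappa\in\{0,\kappa_0\}$.

Take this $\kappa$ and $h=h_0\operatorname{sign}(d_{\kappa,1})$. For small fixed $\theta$, (A.4) and (A.1) show that the root moves by at least $c\theta\rho$. Also $h^2/w\le h_0/(n\rho)$, so (A.5) gives $\chi^2\lesssim\theta^2/n$. The two-point argument applies. ∎

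*Proof of Proposition 2.* Let nobody die by $\tau$, and let the first nonfatal time take the role of death above. Take $L=\tau$, $\kappa=0$ and $h(t,x)=\bar xh_0(t)$ with $0\le h_0\le1$. Since $E\{\bar Xd_{0,1}(t,X)\}\le-c$, the root moves by at least $c\theta\int h_0\,dt$ for small $\theta$.

If $\tau-L_n\ge n^{-1/3}$, take $h_0=I(t>L_n)$. The permitted data then have the same law under both alternatives. Otherwise take $h_0=n^{-1/3}$. Only records with $C\ge L_n$ are informative, so $\chi^2\lesssim\theta^2(\tau-L_n)n^{-2/3}\le\theta^2/n$. In both cases the targets differ by at least $c\theta n^{-1/3}$. ∎

**Remark 1.** Assume (2), fix an integer $m$, and take $L=\tau$, $\kappa=0$ and
$$h(t,x)=\bar x\,(n\log n)^{-1/2}\big/\{\tau-t+n^{-1/(2m+2)}\}.$$
The derivatives of $h$ in $t$ of orders $0,\dots,m$ tend to zero uniformly. By (A.4) the root moves by order $\theta(\log n/n)^{1/2}$, and (A.5) gives $\chi^2\lesssim\theta^2/n$. The logarithm thus persists for densities with $m$ bounded derivatives.

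## A5 Asymptotic normality and the efficiency bound

This section proves Theorem 3.

### A5.1 Reduction

Put $\epsilon_n=n^{-1/2}(\log n)^{-1/4}$. The expected number of observed events after $\tau-\epsilon_n$ is $O(n\epsilon_n^2)=o(1)$. With probability tending to one, replacing $\delta_n$ by $\delta_n\vee\epsilon_n$ therefore changes no ICW contribution. It changes the target by $O(\epsilon_n)=o(n^{-1/2})$ and leaves $\ell_n$ unchanged. We may thus assume $\delta_n\ge\epsilon_n$, and then
$$\log(1/\delta_n)\sim\ell_n\to\infty,\qquad n\delta_n\to\infty,\qquad1/\delta_n=o(\sqrt{n\ell_n}).\tag{A.6}$$
The last relation is immediate when $\delta_n\ge n^{-1/4}$. Otherwise it follows from $\ell_n\ge(\log n)/4$.

### A5.2 Limiting distribution

Take $v=wI(t\le L_n)$. Lemma 1 gives $\sigma_1^2(B^v)\lesssim\ell_n$ and $\sigma_2^2(B^v)\lesssim1/\delta_n$. Lemmas 2 and 3 apply, and
$$\Psi^{\rm ICW}_n(\beta_n)=\frac2n\sum_i\xi_i+o_p(n^{-1/2}),$$
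where
$$\xi_1=E\{K_{12}(\tfrac12-\mu_{12})\mid X_1\}+\int_0^{L_n}W_1\,d\phi_n.$$
Here $\phi_n$ and $\Delta_{qn}$ are $\phi$ and $\Delta_q$ with $\beta_n$ in place of $\beta^0_\tau$. In particular, $\Delta_{qn}\to\Delta_q$ uniformly.

The process $\phi_n$ is adapted and has bounded total variation. The opponent's events contribute a Lipschitz part, by C.2. On $(t_0,\tau]$, the individual's own events contribute the bounded predictable jumps $\Delta_{qn}$. With $dM_q=dN_q-\lambda_q\,dt$, we can therefore write
$$d\phi_n=\sum_q\Delta_{qn}\,dM_q+b_n\,dt\quad\text{on }(t_0,\tau],\tag{A.7}$$
where $b_n$ is adapted and uniformly bounded. It follows that $\xi=m_n+e_n$, with
$$m_n=\sum_q\int_{t_0}^{L_n}W\Delta_{qn}\,dM_q,\qquad|e_n|\lesssim1+\int_0^\tau W\,dt\lesssim1+\log\frac\tau{\tau-C}.$$
Since $P(\tau-C\le s)\lesssim s$, we have $E|e_n|^2=O(1)$.

By C.1, the $M_q$ remain orthogonal martingales when $C$ is known at time zero. Consequently,
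$$Em_n^{\otimes2}=\int_{t_0}^{L_n}E\Big\{w\sum_q\lambda_q\Delta_{qn}^{\otimes2}\Big\}dt=\ell_n\{\Sigma+o(1)\}.\tag{A.8}$$
Moreover, $E\xi=0$ and $|\xi|\lesssim1/\delta_n=o(\sqrt{n\ell_n})$. Lindeberg's theorem and Chebyshev's inequality give
$$(n\ell_n)^{-1/2}\sum_i\xi_i\overset d\longrightarrow N(0,\Sigma),\qquad(n\ell_n)^{-1}\sum_i\xi_i^{\otimes2}\overset p\longrightarrow\Sigma.\tag{A.9}$$
The same two limits hold for independent copies of $m_n$. Lemma 3 yields the limit $N(0,V)$.

For Kaplan–Meier weights, apply Lemma 4 with $u_n=L_n$ and $\gamma_n=G^{3/4}$. Since $\int G^{3/2}\,d(1/G)\le2$, the relative error of a weight is at most $O_p(n^{-1/2})(\tau-t)^{-3/4}$. This is uniformly $o_p(1)$ on $[0,L_n]$. Because $(\tau-t)^{-3/4}$ is integrable, the estimating function and its derivative change by $O_p(n^{-1/2})=o_p(\sqrt{\ell_n/n})$.

### A5.3 Covariance estimation

Conditioning on $\mathcal G_i$ gives
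$$E\Big|\frac1{n-1}\sum_{j\ne i}U^{\rm ICW}_{ij}(\beta_n)-\xi_i\Big|^2\lesssim\frac1{n\delta_n}\to0,\qquad E\Big(\frac1{n-1}\sum_{j\ne i}B^v_{ij}\Big)^2\lesssim\ell_n.$$
Substituting the estimated coefficient and weights changes $U^{\rm ICW}_{ij}$ by at most $o_p(1)(1+B^v_{ij})$, uniformly over pairs. Thus $\sum_i|\hat\xi_i-\xi_i|^2=o_p(n\ell_n)$. Together with (A.9) and $\hat A\to A$ in probability, this proves $(n/\ell_n)\hat V_n\to V$ in probability.

### A5.4 Local risk of ICW

Let $P_n\in\mathcal N_{\eta_n}$ with $\eta_n\to0$. The reduction and Lemmas 1–4 hold along this sequence, and $\beta^0_{L_n}(P_n)-\beta_n\to0$ by (A.1). The projection $\xi'$ computed under $P_n$, at its own root, satisfies
$$|\xi'_1-\xi_1|\le o(1)\{1+E(B^v_{12}\mid\mathcal G_1)\}.$$
Since $dP_n/dP\to1$ uniformly, $E_{P_n}(\xi')^{\otimes2}=\ell_n\{\Sigma+o(1)\}$. Also $E_{P_n}\xi'=0$ and $|\xi'|\lesssim1/\delta_n$. The limit $N(0,V)$ therefore holds along every such sequence. The loss is bounded and continuous, so a diagonal argument gives the stated local risk.

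### A5.5 Lower bound

Define the full-data martingale and perturbed event laws
$$s_n(t)=\sum_q\int_{t_0}^tw\Delta_{qn}\,dM_q,\qquad\frac{dP_{n,\theta}}{dP}=1+\frac{\theta^\top s_n(L_n)}{\sqrt{n\ell_n}},\quad\theta\in\mathbb R^p.$$
We have $E\{s_n(L_n)\mid X\}=0$ and $|s_n(L_n)|\lesssim1/\delta_n$. By (A.6), $P_{n,\theta}$ eventually belongs to every $\mathcal N_\eta$.

Reveal $C$ for every individual, which can only lower the minimax risk. By optional stopping, the likelihood ratio of one record is $1+\theta^\top m_n/\sqrt{n\ell_n}$. By (A.9) for $m_n$, the sample log likelihood ratio is
$$\theta^\top Z_n-\tfrac12\theta^\top\Sigma\theta+o_p(1),\qquad Z_n\overset d\longrightarrow N(0,\Sigma).\tag{A.10}$$

It remains to find the shift of the target. Bounded intensities give $E|s_n(t)|\lesssim\log\{\tau/(\tau-t)\}$. By bilinearity,
$$\Psi_{L_n}(\beta_n;P_{n,\theta})=\frac2{\sqrt{n\ell_n}}E\{\phi_n(L_n)s_n(L_n)^\top\}\theta+O(\ell_n/n).$$
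Equations (A.7) and (A.8) and the martingale property give
$$E\{\phi_n(L_n)s_n(L_n)^\top\}=\ell_n\{\Sigma+o(1)\}+\int_{t_0}^{L_n}E\{b_n(t)s_n(t)^\top\}\,dt.$$
The last integral is $O(1)$ because the logarithm is integrable. Hence
$$\sqrt{n/\ell_n}\,\{\beta^0_{L_n}(P_{n,\theta})-\beta_n\}\longrightarrow\Gamma\theta,\qquad\Gamma=2A^{-1}\Sigma.\tag{A.11}$$

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under (A.10) and (A.11), it states that for any estimator the supremum, over finite sets of $\theta$, of the lower limit of the maximum risk is at least $E\mathcal L\{N(0,\Gamma\Sigma^{-1}\Gamma^\top)\}$. Since $\Gamma\Sigma^{-1}\Gamma^\top=V$, the proof is complete. ∎

## A6 Derivation of (5)

For either scheme, the first projection is $k(0)(X^Y-EX^Y)\int_0^LW\,d\psi$. Here $\psi$ depends only on the individual's history, $\psi(0)=0$, and $\psi(L)$ is uniform on $(-1/2,1/2)$. Since $E\{W(s)W(t)\}=1/G(s\wedge t)$,
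$$E\Big(\int_0^LW\,d\psi\Big)^2=\frac1{12}+\int_1^LE\{\psi(L)-\psi(t)\}^2\,d\frac1{G(t)}.$$

For RCW, $\psi(L)-\psi(t)$ is the expected centered response over pairs with both members alive at $t$. It is zero if $D\le t$, and otherwise equals $S(t)$ times a centered uniform variable. Its mean square is $S(t)^3/12$.

For ICW, $\psi(t)$ is the individual's centered rank at $t$, which does not change after death. Put $\varepsilon=1-S(L)/S(t)$. Among those alive at $t$, a relative rank $u$ becomes $\varepsilon+(1-\varepsilon)u$ for a survivor. For someone who dies by $L$, it becomes an independent uniform variable on $(0,\varepsilon)$. The mean squared change in relative rank is $\varepsilon/3-\varepsilon^2/6$. Multiplying by $S(t)^3$ gives $S(t)\{S(t)^2-S(L)^2\}/6$. Dividing both variances by $1/12$ yields (5). ∎
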